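# Optimal Sample Complexity of Stochastic Control with I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon stochastic control in which the dynamics and rewards are known, and the law of the i.i.d. noise must be learned from samples. The problem has $S$ states, $A$ actions, $W$ noise values, horizon $H$ and total reward at most $1$. We prove the following, up to logarithmic factors and for every accuracy $\epsilon$ below an absolute constant.

- The minimax number of samples needed to find an $\epsilon$-optimal policy is $\widetilde\Theta(H/\epsilon^2)$. There is no higher-order term, and $S$, $A$ and $W$ enter only through logarithms.
- Sample average approximation, the standard method, has worst-case sample complexity $\widetilde\Theta(H/\epsilon^2+H^2/\epsilon)$. At constant accuracy it is suboptimal by a factor of $H$.

The first result extends to time-homogeneous tabular MDPs. Its main ingredient is a Bayesian statement: under any prior, one can release a model of the noise that satisfies Bernstein-type bounds even for functions chosen after the model is seen. The optimal learner then comes from the minimax theorem, and we do not claim that it is computationally efficient.

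## 1 Introduction

In inventory control, queueing and resource allocation, the effect of a decision is often a known function of a random input, such as demand. The unknown part of the problem is the distribution of that input, and past observations of it are the data. Such problems are called stochastic control problems, or MDPs with exogenous inputs (Sinclair et al., 2023; Wan et al., 2024). We consider the basic case of i.i.d. inputs.

An episode consumes $H$ inputs, so simulation evaluates one fixed policy to accuracy $\epsilon$ with $O(H/\epsilon^2)$ samples. Optimization is more delicate. Backward induction asks $H$ rounds of questions about the same distribution, and each round depends on the earlier answers.

The known ways to handle this dependence all have a cost. Fresh samples at each stage cost a factor of $H$. A bound that is uniform over all functions of the noise costs a factor of $W$. Variance reduction reaches $H/\epsilon^2$, but its published guarantees require $\epsilon\le 1/H$. At constant accuracy, the best bounds we know of are therefore of order $H\min\{H,W\}$. We ask:

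> *Can a near-optimal policy be learned from as few samples as it takes to evaluate a single policy?*

We show that it can, up to logarithmic factors, and that the standard method fails to do so.

- There is a learner whose suboptimality with $N$ samples is $\widetilde O(\sqrt{H/N})$ for every $N$ (Theorem 1). This is optimal (Theorem 2). The same rate holds in time-homogeneous tabular MDPs with $N$ samples per state-action pair (Corollary 1).
- Sample average approximation (SAA) has suboptimality $\widetilde O(\sqrt{H/N}+H^2/N)$ (Theorem 3), and the second term is necessary (Theorem 4).

**Technique Overview.** By the minimax theorem, we may assume that the noise law has a known prior. We then want to disclose information about the data so that the resulting posterior is concentrated along every function of the noise. Disclosing all the data need not achieve this.

We split the data into logarithmically many batches. Whenever the difference between two consecutive batches is still unpredictable, we disclose one bit about it. Each disclosure raises a convex potential that measures how far apart the two batches are expected to be. The batches have the same law, so this potential is bounded by the information already disclosed about them. These two facts force the amount disclosed to decay geometrically along the batches. The last batch is thus almost untouched, yet it is predictable, because all the differences leading up to it are. Pessimistic planning and a total variance bound turn this into a policy guarantee.

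**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats the minimax rate, Section 5 treats SAA, and Section 6 allows several noise sources. Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Table 1 rescales all results so that the total reward is at most $1$. Tabular bounds count samples per state-action pair.

| Analysis | Setting | Requires per-step reward $\le 1/H$ | Samples, up to logarithms |
|---|---|---|---|
| Learning the law in Hellinger distance (folklore) | I.i.d. noise | No | $HW/\epsilon^2$ |
| Sidford et al. (2018); Yin et al. (2021) | Tabular | Yes | $H/\epsilon^2$ for $\epsilon\le 1/H$ |
| Li et al. (2024a) | Tabular, fresh samples per stage | Yes | $H^2/\epsilon^2$ |
| Cui and Yang (2020) | Tabular | Yes | $H\min\{H,S\}/\epsilon^2$ |
| Ren et al. (2021) | Tabular | No | $H/\epsilon^2+HS/\epsilon$ |
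| This work, SAA (tight) | I.i.d. noise | No | $H/\epsilon^2+H^2/\epsilon$ |
| This work, minimax (tight) | Both | No | $H/\epsilon^2$ |

*Table 1: Samples sufficient to find an $\epsilon$-optimal policy.*

**Data-Driven Stochastic Control.** Haskell et al. (2016) analyze dynamic programming with fresh samples in each iteration. Wan et al. (2024) give regret bounds that are polynomial in the size of the noise alphabet. Chen et al. (2026) develop limit theorems for SAA in discounted problems. Our concern is the regime where the alphabet is large and the data amount to few episodes.

**Tabular MDPs.** Li et al. (2024a) obtain the optimal rate at all accuracies for discounted and for time-inhomogeneous MDPs. Their arguments use independence across state-action pairs or across stages, which a shared noise sample does not provide. In the time-homogeneous finite-horizon case, the closest result is that of Ren et al. (2021), who leave open whether their higher-order factor $S$ can be removed.

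Our planning step uses standard tools. These are pessimism with a Bernstein penalty (Li et al., 2024b) and the law of total variance (Azar et al., 2013). Our Lemma 3 telescopes squared values under bounded total reward, as in the variance recursions of Zhang et al. (2021) and Ren et al. (2021).

**Adaptive Data Analysis.** General-purpose mechanisms answer many adaptive queries to accuracy $\eta$ with about $\eta^{-3}$ samples (Dwork et al., 2015; Bassily et al., 2016). This is necessary for mechanisms that are also accurate on the sample (Lyu and Talwar, 2025). We need $\eta^{-2}$, with $\eta\approx\epsilon/\sqrt H$ measured in standard deviations.

We obtain it in the Bayesian model of Elder (2016), where the analyst has no private knowledge of the distribution. Elder showed that the ordinary posterior mean can fail in this model, and Nissim et al. (2023) proved computational hardness in a related one.

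Conditioning until a potential stops increasing is familiar from pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). Our stopping condition is a form of resilience (Steinhardt et al., 2018), and we measure overfitting by mutual information (Russo and Zou, 2016). Passing from priors to the worst case follows, for example, Bubeck et al. (2015). The step that we believe is new is the geometric decay of information along a chain of batches.

## 3 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$. Logarithms are natural. For a distribution $\mu$ and a function $q$ on a finite set, write $\mu q=\sum_w\mu(w)q(w)$, and let $\mathrm{Var}_\mu(q)$ be the variance. Powers $\mu^\alpha$ are taken coordinatewise. We use
$$\mathrm{Hel}^2(\mu,\nu)=\sum_w\big(\sqrt{\mu(w)}-\sqrt{\nu(w)}\big)^2\le \mathrm{KL}(\mu\|\nu).$$
The notation $\widetilde O$ hides factors polylogarithmic in $S,A,W,H,N,1/\epsilon$ and $1/\delta$.

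### 3.1 Stochastic Control

The state, action and noise spaces $\mathcal S,\mathcal A,\mathcal W$ are finite, with sizes $S,A,W$. An episode starts at a fixed state $s_1$. At step $h\in[H]$ the controller chooses $a_h$, and a fresh $w_h\sim D$ is drawn. The reward is $r_h(s_h,a_h,w_h)\in[0,1]$ and the next state is $s_{h+1}=f_h(s_h,a_h,w_h)$.

Let $V_h^\pi$ be the value function of a Markov policy $\pi$, and let $V_h^*$ be the optimal value function. Write $v^\pi$ and $v^*$ for the corresponding expected total rewards. For any functions $U=(U_1,\dots,U_{H+1})$ on $\mathcal S$, define
$$q^U_{h,s,a}(w)=r_h(s,a,w)+U_{h+1}(f_h(s,a,w)).$$

**Assumption 1 (Bounded total reward).** Under every policy, $\sum_{h}r_h(s_h,a_h,w_h)\le1$ almost surely.

Call $(h,s)$ *reachable* if some policy has $s_h=s$ with positive probability. From a reachable pair, the remaining reward is at most $1$ almost surely.

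### 3.2 The Learning Problem

A learner knows $f$ and $r$ and receives $N\ge1$ independent samples from $D$. It may randomize, and it returns a policy $\hat\pi$. Its suboptimality is $v^*-v^{\hat\pi}$.

## 4 The Minimax Rate

We first describe the learner, then state its guarantee and outline the proof.

### 4.1 The Learner

Fix $\delta\in(0,1)$. Let $M$ be the number of functions on which the model must be accurate; for planning, $M=2HSA$. Let $K$ be the number of noise sources, which is $1$ until Section 6. Set
$$L=\Big\lceil\log\frac{4KN^2}{\delta}\Big\rceil,\quad \rho=\frac{\delta}{4M},\quad \Lambda=\log\frac e\rho,\quad \theta=\frac1{\log(eWN)},\quad \alpha=\frac{1+\theta}2,\quad \iota=\frac{3072L^3\Lambda}{\theta}. \tag{1}$$

**Step 1: Build a model from a prior.** Suppose for now that $D$ is drawn from a known, finitely supported prior. If $N<L$, output any distribution $\mu$.

Otherwise, form batches $Z_1,\dots,Z_L$ of size $n=\lfloor N/L\rfloor$, with empirical distributions $P_1,\dots,P_L$. Let $Z_0$ be empty, let $P_0=0$, and put $\kappa=32\Lambda/(\theta n)$.

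We generate a binary transcript one bit at a time. Let $\mathbb E_t$ denote conditional expectation given the current transcript $t$. A *test* is a $[0,1]$-valued function $\phi$ of $D$ and the data with $\mathbb E_t\phi\ge\rho$. Define
$$\mu_i=\mathbb E_tP_i,\qquad \mu_i^\phi=\frac{\mathbb E_t[\phi P_i]}{\mathbb E_t\phi},\qquad \tilde\mu_i=\frac{\mu_i+\mu_i^\phi}{2}.$$
We say that $\phi$ *moves level* $i\in[L]$ if
$$\big\|(\tilde\mu_i^\alpha-\tilde\mu_{i-1}^\alpha)-(\mu_i^\alpha-\mu_{i-1}^\alpha)\big\|_2^2>\kappa. \tag{2}$$
If some test moves some level, choose such a pair $(\phi,i)$ by a fixed rule that depends only on $t$ and the prior. Append a bit that equals $1$ with probability $\mathbb E_t[\phi\mid Z_{i-1},Z_i]$. This probability can be computed from the data. If no test moves any level, stop and output $\mu=\mu_L$.

**Step 2: Plan pessimistically.** Let $\gamma=\iota/N$ and $V_{H+1}=0$. For $h=H,\dots,1$, writing $q=q^V_{h,s,a}$, set
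$$b_h(s,a)=\sqrt{\gamma\,\mathrm{Var}_\mu(q)}+2\gamma,\qquad Q_h(s,a)=\min\{1,\max\{0,\mu q-b_h(s,a)\}\},$$
and $V_h(s)=\max_aQ_h(s,a)$. Return a deterministic greedy policy.

**Step 3: Remove the prior.** Steps 1 and 2 give one learner for each prior. The minimax theorem turns this family into a single learner that works for every $D$.

### 4.2 Theoretical Guarantee

**Theorem 1.** For every $f,r,N$ and $\delta$, there is a learner with the following property. For every $D$ satisfying Assumption 1, with probability at least $1-\delta$,
$$v^*-v^{\hat\pi}\le18\sqrt{\frac{H\iota}{N}},\qquad \iota=O\Big(\log\frac{2HSA}{\delta}\,\log(2WN)\,\log^3\frac{2N}{\delta}\Big).$$

The matching lower bound is a standard two-point argument, which we include for completeness.

**Theorem 2.** For every $H\ge1$ and $\epsilon\le1/40$, there is a problem with $S=3$ and $A=W=2$ such that the following holds. If $N\le H/(1100\epsilon^2)$, then every learner has, for some $D$ satisfying Assumption 1, suboptimality above $\epsilon$ with probability at least $1/4$.

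**Remark.** The noise contained in $\widetilde O(1/\epsilon^2)$ episodes is therefore enough, whatever the horizon. If instead each step has reward in $[0,1]$, rescaling gives $\widetilde O(H^3/\epsilon^2)$ samples over the whole range $\epsilon\in(0,H]$.

### 4.3 Proof Sketch

The functions $q^V_{h,s,a}$ depend on $\mu$. The following lemma says that this dependence costs only logarithmic factors.

**Lemma 1 (Reusable model).** For every finitely supported prior, Step 1 stops almost surely. Let $q_1,\dots,q_M:\mathcal W\to[0,1]$ be chosen as arbitrary functions of its output $\mu$. With probability at least $1-\delta$ over $D$, the data and the transcript,
$$|Dq_j-\mu q_j|\le\sqrt{\gamma\,\mathrm{Var}_\mu(q_j)}+\gamma\qquad\text{for all }j\in[M].$$

To prove it, let $m_i$ be the expected number of ones appended at level $i$, and consider the potential $\Phi_i=\|\mu_i^\alpha-\mu_{i-1}^\alpha\|_2^2$. Taking $\alpha$ slightly above $1/2$ keeps $\Phi_i$ below a multiple of the squared Hellinger distance, while making it convex enough to detect (2). For $i\ge2$, its final value satisfies
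$$2\theta\kappa\, m_i\le\mathbb E\Phi_i\le\frac{8\Lambda}{n}(m_{i-1}+2m_i+m_{i+1}).$$
This recursion gives $m_i\le m_{i-1}/5$. Hence, given $D$, the transcript says almost nothing about $Z_L$.

When the procedure stops, the differences in (2) telescope over $i$. So no event of posterior probability at least $\rho$ can shift the mean of $P_L$ by much. Applying this to the event that $q_j$ is badly estimated proves the lemma.

**Remark.** Lemma 1 is not specific to control. In Elder's model, publishing $\mu$ answers $M$ adaptive queries to accuracy $\eta$ with $\eta^{-2}\,\mathrm{polylog}(M,W,1/\eta,1/\delta)$ samples, for every finitely supported prior.

## 5 Sample Average Approximation

We now determine the sample complexity of the standard method.

### 5.1 The Method

Let $\hat P$ be the empirical distribution of all $N$ samples. SAA sets $\hat V_{H+1}=0$ and $\hat V_h(s)=\max_a\hat Pq^{\hat V}_{h,s,a}$. It returns a greedy policy $\hat\pi_{\mathrm{SAA}}$, with ties broken arbitrarily.

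### 5.2 Theoretical Guarantee

**Theorem 3.** Let $\ell=\log(8HSA/\delta)$. Under Assumption 1, with probability at least $1-\delta$,
$$v^*-v^{\hat\pi_{\mathrm{SAA}}}=O\Big(\sqrt{\frac{H\ell}{N}}+\frac{H^2\ell\log(2N)}{N}\Big).$$

**Theorem 4.** For every $H\ge4$ and $\epsilon\le1/20$, there is a problem satisfying Assumption 1, with $A=2$ and $S,W=O(H^4/\epsilon^2)$, such that the following holds. For every $N\le H^2/(250\epsilon)$, SAA has suboptimality above $\epsilon$ with probability at least $0.99$.

**Remark.** Theorems 2–4 show that the worst-case sample complexity of SAA is $\widetilde\Theta(H/\epsilon^2+H^2/\epsilon)$. The hard instance has polynomial size, so the learner of Theorem 1 solves it with $\widetilde O(H/\epsilon^2)$ samples.

### 5.3 Proof Sketch

Replacing one sample changes $\hat V$ by at most $H/N$. A uniform stability inequality then lets us replace $\hat V$ by its expectation at a cost of $\widetilde O(H/N)$ per step. The expectation is deterministic, so Bernstein's inequality applies to it.

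For the lower bound, the controller can buy lottery tickets whose numbers are noise values. Under $\hat P$, every purchased ticket has a chance of order $H/N$ of being drawn again, so SAA will pay that much for one. Under $D$, the ticket it receives is almost never in the sample. SAA regards such a ticket as worthless and buys another, $\Omega(H)$ times in all.

## 6 Extensions to Several Noise Sources

Suppose there are $K$ unknown laws $D=(D_1,\dots,D_K)$ on $\mathcal W$. The noise at step $h$ is drawn from $D_{k_h(s_h,a_h)}$, where the maps $k_h$ are known. The learner has $N_k\ge1$ samples from $D_k$, all independent. Use (1) with $N=\max_kN_k$, and put $\gamma_k=\iota/N_k$.

Step 1 now forms $L$ batches for each source and keeps one common transcript. It stops when no test moves any level of any source. Step 2 uses, at $(h,s,a)$, the model and the value $\gamma_k$ of the source $k=k_h(s,a)$.

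**Theorem 5.** There is a learner with the following property. For every $D$ satisfying Assumption 1, with probability at least $1-\delta$, simultaneously for all policies $\pi$,
$$v^\pi-v^{\hat\pi}\le18\sqrt{\iota\;\mathbb E^\pi\sum_{h=1}^H\frac1{N_{k_h(s_h,a_h)}}}.$$

**Corollary 1.** Consider time-homogeneous tabular MDPs with unknown transitions and unknown nonnegative rewards whose total is at most $1$ almost surely. Given $N$ independent samples of the reward and next state for each state-action pair, some learner has suboptimality $\widetilde O(\sqrt{H/N})$ with probability at least $1-\delta$.

**Remark.** In this notation, the bound of Ren et al. (2021) is $\widetilde O(\sqrt{H/N}+SH/N)$. Corollary 1 shows that the second term is not statistically necessary. It does not determine the rate of the tabular plug-in policy that they analyze.

## 7 Conclusion

With i.i.d. noise, learning a near-optimal policy takes as many samples as evaluating one policy by simulation, up to logarithmic factors. SAA can need $H$ times as many. We do not know whether a polynomial-time learner attains the minimax rate, or whether the factor $\log W$ in Theorem 1 can be removed.

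## Appendix A. Proof of the Main Theorems

We use two lemmas that are proved in Appendix D.

**Lemma 2 (Convexity).** Let $\theta\in(0,1]$, $\alpha=(1+\theta)/2$ and $d(u,v)=u^\alpha-v^\alpha$. If $y=py'+(1-p)y''$ with $y',y''\in[0,\infty)^2$ and $0<p<1$, then
$$p\,d(y')^2+(1-p)\,d(y'')^2-d(y)^2\ge2\theta p\Big(d\big(\tfrac{y+y'}2\big)-d(y)\Big)^2.$$

**Lemma 3 (Total variance).** Suppose Assumption 1 holds. Let $U_{H+1}=0$ and $c_h\ge0$. Suppose that for all reachable $(h,s)$ and all $a$,
$$U_h(s)\in[0,1]\qquad\text{and}\qquad U_h(s)\ge Dq^U_{h,s,a}-c_h(s,a).$$
Then for every policy $\pi$, with $C=\mathbb E^\pi\sum_hc_h(s_h,a_h)$,
$$v^\pi\le U_1(s_1)+C,\qquad \mathbb E^\pi\sum_h\mathrm{Var}_D(q^U_{h,s_h,a_h})\le3+2C.$$
With several sources, $D$ here means the law used at $(h,s,a)$.

### A.1 Proof of Lemma 1

We prove the lemma for $K$ sources. Each function $q_j$ is attached to a source $k$, and the claimed bound uses $D_k$, the model of source $k$, and $\gamma_k$. The functions may depend on all $K$ models.

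If $N_k<L$, then $\gamma_k>1$ and the bound is trivial, so we leave such sources out of the construction. Every other source has its own $n=\lfloor N_k/L\rfloor\ge N_k/(2L)$ and $\kappa=32\Lambda/(\theta n)$. Fix one of them, $k$, and omit it from the notation for batches.

View transcripts of positive probability as nodes of a binary tree. Let $\Pr(t)$ be the probability of reaching $t$. At an internal node, let $p_t$ be the conditional probability that the next bit is $1$. Then $p_t=\mathbb E_t\phi\ge\rho$. Also $p_t<1$, since a test with mean $1$ moves nothing. Let $\mathcal T_i$ be the set of nodes that use level $i$ of source $k$, and put
$$m_i=\sum_{t\in\mathcal T_i}\Pr(t)\,p_t,\qquad m_{L+1}=0.$$

**The potential increases.** Let $\Phi_i(t)=\|\mu_i^\alpha-\mu_{i-1}^\alpha\|_2^2$. Since $2\alpha\ge1$, we have $0\le\Phi_i\le2$ and $\Phi_1\le1$.

At every internal node, $(\mu_i,\mu_{i-1})$ is the probability-weighted average of its values at the two children. By Lemma 2, applied to each $w$, the expected increment of $\Phi_i$ is nonnegative.

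Now let $t\in\mathcal T_i$. Both $P_i$ and $P_{i-1}$ are functions of $(Z_{i-1},Z_i)$. By the tower property, their conditional means after the bit $1$ are $\mu_i^\phi$ and $\mu_{i-1}^\phi$. Lemma 2 and (2) show that the expected increment of $\Phi_i$ at $t$ is at least $2\theta\kappa p_t$.

Summing over nodes up to any fixed depth, and letting the depth grow, shows that $m_i$ is finite. This holds for all sources and levels, and $p_t\ge\rho$, so the transcript has finite expected length. Let $T$ be the final transcript. Bounded convergence gives
$$2\theta\kappa\,m_i\le\mathbb E\Phi_i(T). \tag{3}$$

**Little information is disclosed.** Let $Z_{-i}$ be all the data other than $Z_i$, including the data of other sources. Given $D$, it is independent of $Z_i$. Hence
$$I(Z_i;T\mid D)\le I(Z_i;T\mid D,Z_{-i}).$$
Expand the right side by the chain rule over bits. At a node outside $\mathcal T_i\cup\mathcal T_{i+1}$, the law of the bit is determined by $Z_{-i}$, so the node contributes zero. Any other node contributes at most $\Pr(t)$ times the binary entropy of $p_t$. That entropy is at most $p_t\log(e/p_t)\le\Lambda p_t$. Therefore $I(Z_i;T\mid D)\le\Lambda(m_i+m_{i+1})$.

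Let $\nu_i=\mathbb E[P_i\mid T,D]$, and let $X_1,\dots,X_n$ be the elements of $Z_i$. Then $\nu_i$ is the average of their conditional laws given $(T,D)$. Convexity of KL divergence and the independence of the $X_j$ given $D$ yield
$$\mathbb E\,\mathrm{KL}(\nu_i\|D_k)\le\frac1n\sum_{j=1}^nI(X_j;T\mid D)\le\frac{I(Z_i;T\mid D)}{n}\le\frac{\Lambda}{n}(m_i+m_{i+1}). \tag{4}$$

**Solving the recursion.** From now on, $\mu_i=\mathbb E[P_i\mid T]$. Let $\bar D=\mathbb E[D_k\mid T]$. Joint convexity of KL divergence gives
$$\mathbb E\,\mathrm{Hel}^2(\mu_i,\bar D)\le\mathbb E\,\mathrm{KL}(\mu_i\|\bar D)\le\mathbb E\,\mathrm{KL}(\nu_i\|D_k).$$
For $x,y\in[0,1]$ we have $|x^{1+\theta}-y^{1+\theta}|\le2|x-y|$. So for $i\ge2$,
$$\Phi_i(T)\le4\,\mathrm{Hel}^2(\mu_i,\mu_{i-1})\le8\,\mathrm{Hel}^2(\mu_i,\bar D)+8\,\mathrm{Hel}^2(\mu_{i-1},\bar D).$$
Combining this with (3), (4) and $2\theta\kappa=64\Lambda/n$ gives
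$$m_i\le\tfrac18(m_{i-1}+2m_i+m_{i+1}),\qquad 2\le i\le L.$$
If $m_{i+1}\le m_i$, this inequality implies $m_i\le m_{i-1}/5$. Since $m_{L+1}=0$, backward induction gives $m_i\le m_{i-1}/5$ for all $2\le i\le L$. Also, (3) gives $m_1\le n/(64\Lambda)$.

By (4), $\mathbb E\,\mathrm{KL}(\nu_L\|D_k)\le5^{1-L}/64$. Pinsker's inequality gives $\mathbb E\|\nu_L-D_k\|_1^2\le e^{-L}$, so by Markov's inequality
$$\Pr\big(\|\nu_L-D_k\|_1>1/N\big)\le N^2e^{-L}\le\frac{\delta}{4K}. \tag{5}$$

**No test shifts the final model by much.** Fix a final transcript $t$ and a test $\phi$. Inequality (2) fails at every level. Since $\mu_0=\tilde\mu_0=0$, the triangle inequality gives
$$\|\tilde\mu_L^\alpha-\mu_L^\alpha\|_2\le L\sqrt\kappa.$$
For $u\ge v\ge0$ we have $u^\alpha-v^\alpha\ge u^{\theta/2}(\sqrt u-\sqrt v)$. If $u\ge1/(eWN)$, then $u^\theta\ge1/e$. The coordinates at which both $\tilde\mu_L$ and $\mu_L$ are below $1/(eWN)$ contribute at most $1/N$ to the squared Hellinger distance. Since $\kappa\ge32/N$,
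$$\Delta^2:=\mathrm{Hel}^2(\tilde\mu_L,\mu_L)\le eL^2\kappa+\frac1N\le3L^2\kappa\le\frac{\gamma_k}{16}.$$
Write $\mu=\mu_L$ and $\tilde\mu=\tilde\mu_L$, and let $q:\mathcal W\to[0,1]$. Pair the identity
$$\tilde\mu-\mu=2\sqrt\mu\,(\sqrt{\tilde\mu}-\sqrt\mu)+(\sqrt{\tilde\mu}-\sqrt\mu)^2$$
with $q-\mu q$ and apply Cauchy–Schwarz. Since $\mu_L^\phi-\mu=2(\tilde\mu-\mu)$,
$$|\mu_L^\phi q-\mu q|\le4\Delta\sqrt{\mathrm{Var}_\mu(q)}+2\Delta^2\le\sqrt{\gamma_k\mathrm{Var}_\mu(q)}+\frac{\gamma_k}8=:\tau(q). \tag{6}$$

**Concluding.** Given $T=t$, each $q_j$ is fixed and $\nu_L$ is a function of $D$. Suppose the event $\{\nu_Lq_j-\mu q_j>\tau(q_j)\}$ had conditional probability at least $\rho$. Its indicator $\phi$ would be a test, and
$$\mu_L^\phi q_j=\frac{\mathbb E_t[\phi\,\nu_Lq_j]}{\mathbb E_t\phi}>\mu q_j+\tau(q_j).$$
This contradicts (6). The lower tail is handled in the same way.

Take a union bound over these $2M$ events and over (5) for all sources. The total failure probability is at most $2M\rho+\delta/4<\delta$. On the remaining event,
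$$|D_kq_j-\mu q_j|\le\tau(q_j)+\frac1N\le\sqrt{\gamma_k\mathrm{Var}_\mu(q_j)}+\gamma_k. \qquad\blacksquare$$

### A.2 Proof of Theorems 1 and 5

Theorem 1 is the case $K=1$ of Theorem 5. First fix a finitely supported prior on laws that satisfy Assumption 1.

For each $(h,s,a)$, let $D,\mu,\gamma$ refer to its source, and write
$$q=q^V_{h,s,a}\in[0,2],\qquad z=(q-\mu q)^2\in[0,4],\qquad \sigma^2=\mu z,\qquad b=b_h(s,a).$$
Apply Lemma 1 to the $2HSA$ functions $q/2$ and $z/4$. Since $\mathrm{Var}_\mu(z)\le4\sigma^2$, with probability at least $1-\delta$ every triple satisfies
$$|Dq-\mu q|\le b,\qquad |Dz-\sigma^2|\le2b.$$
We work on this event.

**The penalty.** We have $(Dq-\mu q)^2\le2b$, so $\mathrm{Var}_D(q)=Dz-(Dq-\mu q)^2\ge\sigma^2-4b$. Hence
$$b\le\sqrt{\gamma\mathrm{Var}_D(q)}+2\sqrt{\gamma b}+2\gamma.$$
Using $2\sqrt{\gamma b}\le b/2+2\gamma$, we obtain
$$b\le2\sqrt{\gamma\mathrm{Var}_D(q)}+8\gamma. \tag{7}$$

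**Pessimism.** We have $Q_h(s,a)\le\max\{0,\mu q-b\}\le Dq$. Backward induction gives $V_h\le V_h^{\hat\pi}\le V_h^*$. At a reachable $(h,s)$, it follows that $\mu q-b\le Dq\le1$. Thus the truncation at $1$ is inactive there, and
$$V_h(s)\ge Q_h(s,a)\ge\mu q-b\ge Dq-2b.$$

**Summing over an episode.** Fix $\pi$, and let
$$B=\mathbb E^\pi\sum_hb_h(s_h,a_h),\qquad \Gamma=\mathbb E^\pi\sum_h\gamma_{k_h(s_h,a_h)}.$$
Lemma 3 with $U=V$ and $c=2b$ gives $v^\pi-v^{\hat\pi}\le2B$, and bounds the total variance by $3+4B$. By (7) and Cauchy–Schwarz,
$$B\le2\sqrt{\Gamma(3+4B)}+8\Gamma\le2\sqrt{3\Gamma}+\frac B2+16\Gamma.$$
Therefore $v^\pi-v^{\hat\pi}\le14\sqrt\Gamma+64\Gamma$. If $\sqrt\Gamma\le1/18$, this is at most $18\sqrt\Gamma$. Otherwise $v^\pi-v^{\hat\pi}\le1<18\sqrt\Gamma$.

**Removing the prior.** A learner that returns deterministic Markov policies is a stochastic matrix from the finite set of datasets to the finite set of such policies. These matrices form a compact polytope. For each $D$ satisfying Assumption 1, let $R(\mathsf L,D)$ be the probability that learner $\mathsf L$ violates the conclusion of Theorem 5. It is linear in $\mathsf L$.

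We have shown that for every finitely supported prior, some learner has average risk at most $\delta$. By von Neumann's minimax theorem, for every finite set of laws, some learner has risk at most $\delta$ on each of them. So the closed sets $\{\mathsf L:R(\mathsf L,D)\le\delta\}$ have the finite intersection property. By compactness they have a common point. $\blacksquare$

### A.3 Proof of Theorem 3

We use a special case of Theorem 4 of Bousquet et al. (2020). The centering with which we apply it follows Klochkov and Zhivotovskiy (2021).

**Lemma 4 (Bousquet et al., 2020).** Let $X_1,\dots,X_N$ be independent, and let $g_1,\dots,g_N$ be functions of them. Suppose that $\mathbb E[g_i\mid X_i]=0$ and $\mathbb E[g_i\mid (X_j)_{j\ne i}]=0$. Suppose also that changing one $X_j$ with $j\ne i$ changes $g_i$ by at most $\beta'$. Then for $p\ge2$,
$$\Big\|\sum_ig_i\Big\|_{L^p}\le12\sqrt2\,pN\beta'\lceil\log_2N\rceil.$$

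Let $X=(X_1,\dots,X_N)$ be the sample. Restrict attention to noise values in the support of $D$ and to reachable pairs $(h,s)$. There, both $\hat V_h(s)$ and $q^{\hat V}_{h,s,a}$ lie in $[0,1]$.

Replacing one sample changes $\hat P$ by at most $1/N$ in total variation. By coupling the noise sequences, it changes the empirical value of every policy by at most $\beta=H/N$. The same bound therefore holds for $\hat V_h(s)$.

Let $U_h=\mathbb E\hat V_h$. Fix $(h,s,a)$, and write $\hat q_X=q^{\hat V}_{h,s,a}$ and $\bar q=q^U_{h,s,a}=\mathbb E\hat q_X$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by an independent copy. Define
$$\psi(X,w)=(\hat q_X-\bar q)(w)-D(\hat q_X-\bar q),\qquad g_i=\mathbb E[\psi(X^{(i)},X_i)\mid X].$$
The function $\psi$ has mean zero in each argument when the other is fixed. It changes by at most $2\beta$ when one sample is replaced. So Lemma 4 applies with $\beta'=2\beta$, and $|\psi(X,X_i)-g_i|\le2\beta$.

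Note that $(\hat P-D)(\hat q_X-\bar q)=N^{-1}\sum_i\psi(X,X_i)$. Taking $p=\ell$ and applying Markov's inequality bounds its absolute value by $O(\beta\ell\log(2N))$, except with probability $e^{-\ell}$. Apply Bernstein's inequality to the fixed function $\bar q$, and take a union bound. With probability at least $1-\delta$, all triples satisfy
$$e_h(s,a):=|(\hat P-D)\hat q_X|\le\sqrt{\frac{2\ell\,\mathrm{Var}_D(\bar q)}N}+O\Big(\frac{H\ell\log(2N)}N\Big). \tag{8}$$

Stability also gives
$$U_h(s)\ge\mathbb E\,\hat q_X(X_1)\ge\mathbb E\,\hat q_{X^{(1)}}(X_1)-\beta=D\bar q-\beta.$$
By Lemma 3, the total variance of $\bar q$ along any policy is at most $3+2H^2/N$. By (8) and Cauchy–Schwarz, every policy $\pi$ satisfies
$$\mathcal E^\pi:=\mathbb E^\pi\sum_he_h(s_h,a_h)=O\Big(\sqrt{\frac{H\ell}N}+\frac{H^2\ell\log(2N)}N\Big).$$
Here $\mathbb E^\pi$ averages over a fresh episode, with the sample held fixed. Telescoping gives
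$$v^\pi-\hat V_1(s_1)=\mathbb E^\pi\sum_h\big(Dq^{\hat V}_{h,s_h,a_h}-\hat V_h(s_h)\big).$$
The right side is at most $\mathcal E^\pi$ for every $\pi$. For $\pi=\hat\pi_{\mathrm{SAA}}$, it is at least $-\mathcal E^{\pi}$. Applying the first bound to an optimal policy and subtracting proves the theorem. $\blacksquare$

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Theorem 2

Let the noise be Bernoulli$(p)$. At step $1$ the controller chooses between two actions. The safe action pays a known amount $v_0$ and nothing afterwards. The risky action pays $1$ at the first step $h\in[H]$ with $w_h=1$, if there is one. Three states suffice: initial, waiting and finished.

The risky action has value $g(p)=1-(1-p)^H$, and $g'(p)\ge H/2$ for $p\le1/(2H)$. Take $p_0=1/(4H)$ and $p_1=p_0+10\epsilon/H\le1/(2H)$. Then $g(p_1)-g(p_0)\ge5\epsilon$. Let $v_0$ be the midpoint of these two values.

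An $\epsilon$-optimal policy must choose the correct action with probability above $1/2$, so it identifies $p$. The KL divergence between the two laws of the sample is at most
$$\frac{N(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{534N\epsilon^2}{H}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. One of the two error probabilities is therefore at least $1/4$. $\blacksquare$

### B.2 Proof of Theorem 4

Let $m=\lfloor H/2\rfloor$, so that $m\ge2$ and $m\ge0.4H$. Let $D$ be uniform on $W=\lceil H^4/\epsilon^2\rceil$ values. The state is a ticket in $\mathcal W$, or $\bot$ for no ticket. The initial state is $\bot$.

- At steps $h\le m$, the action *keep* leaves the state unchanged and pays $c_h=5\epsilon(m+h)/m^2$. The action *draw* pays nothing and sets the state to $w_h$.
- At steps $m<h\le2m$, actions have no effect. If $w_h$ equals the ticket, the controller receives $1/2$ and the state becomes $\bot$. Otherwise nothing happens.
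- If $H$ is odd, nothing happens at the last step.

The $c_h$ are strictly increasing and lie in $(5\epsilon/m,10\epsilon/m]$. The total reward is at most $10\epsilon+1/2\le1$.

With probability at least $1-N^2/W\ge0.99$, the samples are distinct. Assume that they are. Under $\hat P$, every ticket that appears in the sample has expected prize
$$u=\tfrac12\big(1-(1-1/N)^m\big)\ge0.3\min\{1,m/N\},$$
and every other state has expected prize $0$. We have $c_m=10\epsilon/m\le1/4$. Also, $N\le H^2/(250\epsilon)$ implies $c_m<0.3m/N$. Hence $c_m<u$.

Consider a step $h\le m$ at which the state is not a sampled ticket. Under $\hat P$, drawing now and keeping afterwards gains $u-c_h>0$ over always keeping. A policy that keeps now gains at most $u-c_{h+1}$ if $h<m$, and gains $0$ if $h=m$. So SAA strictly prefers to draw.

Under $D$, all tickets have the same expected prize. Compare SAA with the policy that draws at step $1$ and then keeps. Both hold a ticket after step $m$, so their expected prizes agree. With probability at least $1-mN/W\ge0.9$, none of $w_1,\dots,w_m$ appears in the sample, and SAA draws at all $m$ steps. Its suboptimality is therefore at least
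$$0.9\sum_{h=2}^mc_h\ge4.5\,\epsilon\,\frac{m-1}{m}>\epsilon. \qquad\blacksquare$$

## Appendix C. Proof for Tabular MDPs

To prove Corollary 1, round every reward down to a multiple of $1/(HN)$. This preserves Assumption 1 and changes the value of every Markov policy by at most $1/N$.

Use one source for each state-action pair. Let its noise value be the pair consisting of the next state and the rounded reward. Then $f$ and $r$ are the two coordinate maps, $K=SA$ and $W=S(HN+1)$. Theorem 5 gives suboptimality at most $18\sqrt{H\iota/N}+1/N$. $\blacksquare$

## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma 2

Let $(u(\lambda),v(\lambda))=y+\lambda(y'-y)$ for $\lambda\in[-p/(1-p),1]$. The endpoints of this segment are $y''$ and $y'$. Put $g(\lambda)=d(u(\lambda),v(\lambda))$ and $G=g^2$.

On the open interval, each of $u,v$ is either positive throughout or identically zero, so $g$ is smooth there. Write $x=u^\alpha$, $z=v^\alpha$, $\xi=\dot u/u$ and $\zeta=\dot v/v$. A ratio is taken to be $0$ if its coordinate is identically zero. Then
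$$\dot g=\alpha(x\xi-z\zeta),\qquad \ddot g=\alpha(\alpha-1)(x\xi^2-z\zeta^2).$$
Using $(x-z)(x\xi^2-z\zeta^2)=(x\xi-z\zeta)^2-xz(\xi-\zeta)^2$ and $2\alpha-1=\theta$, we get
$$\ddot G=2\alpha\theta\,(x\xi-z\zeta)^2+2\alpha(1-\alpha)\,xz(\xi-\zeta)^2\ge2\theta\,\dot g^2.$$
So $G$ is convex, and $G(-\frac p{1-p})\ge G(0)-\frac p{1-p}\dot G(0)$. The left side of the lemma is therefore at least $p\,(G(1)-G(0)-\dot G(0))$. By Taylor's formula and Cauchy–Schwarz,
$$G(1)-G(0)-\dot G(0)\ge\int_0^{1/2}(1-\lambda)\ddot G\,d\lambda\ge\theta\int_0^{1/2}\dot g^2\,d\lambda\ge2\theta\big(g(\tfrac12)-g(0)\big)^2. \qquad\blacksquare$$

### D.2 Proof of Lemma 3

Along an episode of $\pi$, write $Y_h=U_h(s_h)$ and $q_h=q^U_{h,s_h,a_h}$, and let $R_h$ be the reward. Since $q_h(w_h)=R_h+Y_{h+1}$, telescoping gives
$$\mathbb E^\pi\sum_h(Y_h-Dq_h)=U_1(s_1)-v^\pi.$$
The $h$-th summand is at least $-c_h(s_h,a_h)$, which proves the first claim.

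For the second claim, note that $q_h(w_h)^2\le Y_{h+1}^2+3R_h$ and $\sum_hY_{h+1}^2\le\sum_hY_h^2$. Also,
$$Y_h^2-(Dq_h)^2\le2\max\{0,Y_h-Dq_h\}\le2\big(Y_h-Dq_h+c_h(s_h,a_h)\big).$$
Hence
$$\mathbb E^\pi\sum_h\mathrm{Var}_D(q_h)\le3v^\pi+2\big(U_1(s_1)-v^\pi+C\big)\le3+2C. \qquad\blacksquare$$
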